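# Optimal thresholds for weighted partition selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weighted partition selection, a private mechanism receives a weight vector of bounded $\ell_r$ sensitivity and releases some of the non-empty partitions. Gaussian thresholding and the SNAPS mechanism of Harrison and Manurangsi [HM26] both decide each partition independently. We ask how much weight a partition needs under the best possible mechanism, and whether independence costs anything.

Fix $\varepsilon$ and let $L=\log(1/\delta)\to\infty$. For $\ell_2$ sensitivity, the least weight at which any $(\varepsilon,\delta)$-DP mechanism can guarantee release with probability $1/2$ is
$$\frac{2L-(\kappa+o(1))\sqrt{2L}}{\varepsilon},\qquad \kappa=\int_0^\infty\Big(1-\sqrt{\tanh(z^2/4)}\Big)dz\approx1.102 .$$
The Gaussian threshold is therefore too high by $\kappa$ standard deviations of its noise. An explicit independent rule attains the optimum, with no bound on the number of partitions per user.

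Correlation does help when the dataset has at most $\delta^{-\gamma}$ partitions and $\gamma$ is small. It improves the leading constant if and only if $\gamma<1/4$, and halves it at $\gamma=0$. We also find the leading constant for every $1<r<\infty$ and every fixed contribution bound.

## 1 Introduction

A private GROUP BY query must first decide which keys to publish. When users hold many keys, the leading algorithms for this task have two steps [GGK+20, SDH23, CCEZ25]. They assign a weight to each partition so that one user moves the weight vector by at most $1$ in $\ell_2$ norm. They then add Gaussian noise and keep the partitions above a threshold.

Harrison and Manurangsi [HM26] showed that the second step can be improved. Their SNAPS mechanism designs the release probabilities directly, and it outputs 10–20% more partitions in their experiments. It comes with no optimality guarantee. Indeed, they show that once users hold several partitions, there may be no mechanism that is best on every dataset. Their proof uses a mechanism that releases two partitions together or not at all.

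This suggests a question about the second step: *how far can its threshold be lowered, and does lowering it require correlated decisions?* We answer both parts as $\delta\to0$.

### 1.1 Related work

For one partition per user, the optimal release probabilities were found in [DVGM22, CGSS21] and extended to approximate Rényi DP (RDP) in [HM26]. Independent decisions are optimal in that setting, and the $(\varepsilon,\delta)$-DP threshold is $(1+o(1))L/\varepsilon$. For several partitions per user, [DKK+25] also rules out instance-optimal mechanisms, and studies ratios of expected output sizes.

For $\ell_2$ sensitivity, Gaussian thresholding has leading term $2L/\varepsilon$. Tight analyses of that mechanism appear in [WKZK24, GDG+26]. We know of no earlier lower bound for arbitrary mechanisms with a leading constant above $1$, and no asymptotic analysis of SNAPS. The guarantees of both mechanisms depend on a bound $\Delta_0$ on the number of partitions per user.

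Lebeda and Retschmeier [LR24] lower the threshold with correlated Gaussian noise when the histogram is sparse and all counts move in the same direction. We assume only a norm bound. Our correlated mechanism combines flat, bounded product noise, in the spirit of [DK22], with a norm penalty like that of the $K$-norm mechanism [HT10].

Our lower bounds use finite exchangeability [DF80], dual feasible functions from bin packing [Lue83], and joint mixability [WW16]. Our independent rule is built from the Kearns–Saul inequality [KS98], in its dual form [Hoe63, OW05].

### 1.2 Our contributions

**An explicit primitive (Section 3).** We find the steepest release curve that satisfies the Rényi guarantees of the Gaussian mechanism (Theorem 4). It gives a primitive whose threshold is $\kappa$ standard deviations below the Gaussian one and does not depend on $\Delta_0$ (Theorem 6).

**Optimality among all mechanisms (Section 4).** We prove a lower bound that matches in both the first and second order terms, for every target release probability (Theorem 10). Thus one primitive has asymptotically the best guaranteed release curve. With suitable parameters, SNAPS attains the same bound for a wide range of $\Delta_0$ (Proposition 7).

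**When correlation helps (Section 5).** We determine the leading constant as a function of the norm, the contribution bound and the number of partitions (Theorem 11). For $\ell_2$ sensitivity and fixed $\Delta_0\ge2$, the best independent rule has constant $2\sqrt{1-1/\Delta_0}$. On $\delta^{-\gamma}$ partitions, correlation beats this exactly when $\gamma<\frac14+\frac1{2\Delta_0}$.

## 2 Preliminaries

Throughout, $\varepsilon>0$, $p\in(0,1)$ and $r\in(1,\infty)$ are fixed, and $q=r/(r-1)$. Asymptotic notation refers to $L=\log(1/\delta)\to\infty$. We write $k$ for $\Delta_0$ and $[x]_+$ for $\max\{x,0\}$.

### 2.1 Privacy and coupling tools

Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and likewise with $P,Q$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on neighboring inputs are $(\varepsilon,\delta)$-close. If a chain of $n$ close pairs joins $P$ to $Q$, then every $[0,1]$-valued $f$ satisfies the group privacy bound
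$$\mathbb E_Pf+\frac{\delta}{e^\varepsilon-1}\le e^{n\varepsilon}\Big(\mathbb E_Qf+\frac{\delta}{e^\varepsilon-1}\Big).\tag{1}$$

The Rényi divergence of order $\alpha>1$ is additive over product distributions. On a finite space it satisfies [vEH14]
$$(\alpha-1)D_\alpha(P\|Q)=\max_R\big\{(\alpha-1)\mathrm{KL}(R\|Q)-\alpha\,\mathrm{KL}(R\|P)\big\}.\tag{2}$$
A mechanism is $(\alpha,\varepsilon')$-RDP if $D_\alpha\le\varepsilon'$ on neighboring inputs. It is *$\delta'$-approximate* $(\alpha,\varepsilon')$-RDP if this holds after removing mass $\delta'$ from each distribution and renormalizing.

**Proposition 1** ([Mir17, HM26]). *For every $\delta''>0$, $\delta'$-approximate $(\alpha,\varepsilon')$-RDP implies $\big(\varepsilon'+\frac{\log(1/\delta'')}{\alpha-1},\,\delta'+\delta''\big)$-DP.*

**Proposition 2** (Joint mixability [WW16]). *Let $F_1,\dots,F_n$ have non-increasing densities on their supports $[a_i,b_i]$, with means $\mu_i$. If $\sum_i(\mu_i-a_i)\ge\max_i(b_i-a_i)$, then there are random variables $t_i\sim F_i$ whose sum is constant.*

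The criterion in [WW16] also requires $\sum_i(b_i-\mu_i)\ge\max_i(b_i-a_i)$. This follows from the stated condition because $\mu_i\le(a_i+b_i)/2$.

### 2.2 Weighted partition selection

A dataset is a finitely supported vector $X\in\mathbb R_{\ge0}^U$ over a countably infinite universe $U$. Datasets are *neighbors* if $\|X-X'\|_r\le1$ and $\|X-X'\|_0\le k$, where $2\le k\le\infty$.

A *selection mechanism* outputs a subset of $\{i:X_i>0\}$. A *primitive* is a function $\phi$ with $\phi(0)=0$. Its mechanism releases each $i$ independently with probability $\phi(X_i)$.

**Definition 3** (Threshold). A mechanism $M$ has *threshold $\tau$ on $d$ partitions* if $\mathbb P(i\in M(X))\ge p$ whenever $X_i\ge\tau$ and $\|X\|_0\le d$. Let $\tau^*(r,k,d)$ be the infimum of such $\tau$ over all $(\varepsilon,\delta)$-DP selection mechanisms.

Privacy is required on all datasets, so $d$ restricts only the utility guarantee. We allow $d=\infty$. The threshold of a primitive does not depend on $d$.

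For comparison, Gaussian noise that makes the weights private has $\sigma\ge\sqrt{2L-O(\log L)}/\varepsilon$ [BW18]. Its cutoff must be at least $\sigma\Phi^{-1}(1-\delta)$. Hence the Gaussian threshold is at least
$$\big(2L+\Phi^{-1}(p)\sqrt{2L}-O(\log L)\big)/\varepsilon .$$

## 3 An explicit primitive for $\ell_2$ sensitivity

Let $P_\lambda$ be the Bernoulli distribution with log-odds $\lambda$. Define an odd increasing function $\theta$ and a curve $\psi:\mathbb R\to(0,1)$ by
$$\theta(\lambda)=\int_0^\lambda\sqrt{\frac{\tanh(x/2)}{2x}}\,dx,\qquad\psi(\theta(\lambda))=\frac1{1+e^{-\lambda}}.$$
The substitution $x=z^2/2$ shows that $\sqrt{2\lambda}-\theta(\lambda)$ increases to $\kappa$, exponentially fast, as $\lambda\to\infty$.

We first show that $\psi$ is the best replacement for the Gaussian CDF.

**Theorem 4.** *A function $\phi:\mathbb R\to(0,1)$ satisfies*
$$D_\alpha\big(\mathrm{Ber}(\phi(y))\,\|\,\mathrm{Ber}(\phi(y'))\big)\le\alpha(y-y')^2/2\quad\text{for all }y,y'\text{ and all }\alpha>1$$
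*if and only if $\psi^{-1}\circ\phi$ is $1$-Lipschitz.*

*Proof.* Put $J_R(\lambda)=\sqrt{2\,\mathrm{KL}(R\|P_\lambda)}$ and let $t\ge0$. By (2), $D_\alpha(P_\lambda\|P_{\lambda'})\le\alpha t^2/2$ if and only if
$$J_R(\lambda')^2\le\tfrac{\alpha}{\alpha-1}J_R(\lambda)^2+\alpha t^2\quad\text{for all }R.$$
The infimum of the right side over $\alpha>1$ is $(J_R(\lambda)+t)^2$. So if $\lambda(y)$ is the log-odds of $\phi(y)$, the condition in the theorem says that $J_R\circ\lambda$ is $1$-Lipschitz for every $R$.

The dual Kearns–Saul inequality [Hoe63, OW05] states that
$$\mathrm{KL}(R\|P_\lambda)\ge\frac{\lambda}{\tanh(\lambda/2)}\big(R(1)-P_\lambda(1)\big)^2,$$
with equality at $R=P_{-\lambda}$. Since $\frac{d}{d\lambda}\mathrm{KL}(R\|P_\lambda)=P_\lambda(1)-R(1)$, it gives $|J_R'|\le\theta'$ wherever $J_R\neq0$. Hence the condition holds if $\theta\circ\lambda=\psi^{-1}\circ\phi$ is $1$-Lipschitz.

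Conversely, the condition makes $\phi$ continuous. For $R=P_{-\lambda}$ we have $|J_R'(\lambda)|=\theta'(\lambda)$, using one-sided derivatives at $\lambda=0$. So $\theta\circ\lambda$ has pointwise Lipschitz constant at most $1$ everywhere, and is therefore $1$-Lipschitz. ∎

Since $\psi$ never vanishes, we must still remove the empty partitions. Deleting them outright costs a union bound over $k$ coordinates. A gradual cutoff avoids this when $r\le2$.

**Lemma 5** (Gate). *Let $A$ be an $(\varepsilon_1,\delta_1)$-DP algorithm that outputs a subset of $U$, with $\mathbb P(i\in A(X))\le p_0$ whenever $X_i\le2$. Keep each $i\in A(X)$ independently with probability $\sin^2(\frac\pi2\min\{X_i,1\})$. For every $\varepsilon_2>0$, the result is a selection mechanism satisfying*
$$\Big(\varepsilon_1+\varepsilon_2,\;e^{\varepsilon_2}\delta_1+\frac{\pi^2Bp_0}{4(1-e^{-\varepsilon_2})}\Big)\text{-DP},$$
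*where $B=1$ if $r\le2$ and $B=k$ otherwise.*

*Proof.* Fix neighbors $X,X'$, so that $\|X-X'\|_2^2\le B$. Let $\vartheta_i=\frac\pi2\min\{X_i,1\}$, and define $\vartheta_i'$ from $X'$. Given a set $S$, let $Q_S,Q_S'$ be the laws of the kept subset under $X,X'$. Then
$$\sum_o\Big(\sqrt{Q_S(o)}-\sqrt{Q'_S(o)}\Big)^2=2-2\prod_{i\in S}\cos(\vartheta_i-\vartheta_i')\le\sum_{i\in S}(\vartheta_i-\vartheta_i')^2.$$
Only partitions with $X_i\le2$ contribute. So the right side has mean at most $\pi^2Bp_0/4$ over $S\sim A(X)$.

The inequality $x^2-e^{\varepsilon_2}y^2\le(x-y)^2/(1-e^{-\varepsilon_2})$ now gives, for every event $E$,
$$\mathbb E_{S\sim A(X)}Q_S(E)\le e^{\varepsilon_2}\,\mathbb E_{S\sim A(X)}Q_S'(E)+\frac{\pi^2Bp_0}{4(1-e^{-\varepsilon_2})}.$$
Finally, apply the privacy of $A$ to the function $S\mapsto Q_S'(E)$. ∎

Define $\sigma$ and $\alpha$ by
$$\frac1{2\sigma^2}+\frac{\sqrt{2\log(L/\delta)}}{\sigma}=\varepsilon-\frac1L,\qquad\alpha=1+\sigma\sqrt{2\log(L/\delta)}.$$
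Then $\sigma=\sqrt{2L}/\varepsilon+O(L^{-1/2}\log L)$. By Proposition 1, $(\alpha,\frac{\alpha}{2\sigma^2})$-RDP implies $(\varepsilon-1/L,\,\delta/L)$-DP.

**Theorem 6.** *Let $r=2$ and $\tau_0=2+\sigma\theta(\log(L^2/\delta))$. For all small $\delta$, the primitive*
$$\phi(y)=\psi\Big(\frac{y-\tau_0}{\sigma}\Big)\sin^2\Big(\frac\pi2\min\{y,1\}\Big)$$
*is $(\varepsilon,\delta)$-DP with $k=\infty$. Its threshold is*
$$\frac{2L+(\psi^{-1}(p)-\kappa+o(1))\sqrt{2L}}{\varepsilon}.\tag{3}$$

*Proof.* Let $A$ include each $i$ independently with probability $\psi((X_i-\tau_0)/\sigma)$. By Theorem 4 and additivity, $A$ is $(\alpha,\frac\alpha{2\sigma^2})$-RDP. Lemma 5 with $p_0=\delta/L^2$ and $\varepsilon_2=1/L$ gives $(\varepsilon,O(\delta/L))$-DP. The threshold is $\tau_0+\sigma\psi^{-1}(p)$, which is (3). ∎

**Proposition 7.** *If $r=2$ and $\log k=o(\sqrt L)$, then SNAPS has parameters for which it is $(\varepsilon,\delta)$-DP with threshold at most (3).*

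*Proof.* SNAPS rounds weights down to multiples of $1/N$. Its $n$-th release probability is as large as possible subject to one constraint for each $1\le j\le\min\{n,N\}$. The constraint says that the increase over the $(n-j)$-th probability has $(\delta_0+\delta_1(\frac{j-1}N)^2)$-approximate Rényi divergence at most $\varepsilon_0+\varepsilon_1(\frac{j-1}N)^2$, in both directions. By [HM26, Sections 3–4], the largest allowed value is monotone in the earlier probability, and SNAPS is $(k\delta_0+\delta_1)$-approximate $(\alpha,k\varepsilon_0+\varepsilon_1)$-RDP.

Take $\varepsilon_1=\frac\alpha{2\sigma^2}$, $\varepsilon_0=\frac1{kL}$, $\delta_0=\delta_1=\frac\delta{4k}$ and $N=\lceil2\varepsilon_1/\varepsilon_0\rceil$. Privacy follows from Proposition 1.

Let $\tau_1=1+\sigma\theta(\log(1/\delta_0))$. Put $\pi_0=0$ and $\pi_n=\psi((n/N-\tau_1)/\sigma)$ for $n\ge1$. This sequence meets the constraints involving $\pi_0$, because $\pi_n\le\delta_0$ for $n\le N$. It meets the others by Theorem 4, because $\varepsilon_1(j/N)^2\le\varepsilon_0+\varepsilon_1(\frac{j-1}N)^2$. By induction, SNAPS dominates $(\pi_n)$. Its threshold is thus at most $\tau_1+\sigma\psi^{-1}(p)+1$. ∎

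## 4 Optimality among all mechanisms

The lower bound comes from bin packing. Regard a partition released with probability $\delta^x$ as an item of size $x$. If several items have total size below $1$, their joint release is too likely for $\delta$ to absorb. A user can move all their weights at once, so these items must share one privacy budget.

### 4.1 Random instances

The following experiment, also used in Section 5, lets us apply this idea to correlated mechanisms. Fix a finite set $G$ of weights and a set of $d$ partitions. Symmetrize $M$ by randomly relabeling these partitions, which preserves privacy and the threshold. Give them independent uniform weights $x_1,\dots,x_d\in G$, and let $o_i$ indicate that $i$ is released. The pairs $(x_i,o_i)$ are exchangeable.

For $\phi:G\to[0,1]$ and $y\in G^j$, write $P_{\phi,y}=\bigotimes_i\mathrm{Ber}(\phi(y_i))$.

**Lemma 8.** *Let $M$ be an $(\varepsilon,\delta)$-DP selection mechanism with threshold $\tau$ for $d=\infty$, and let $0,\tau\in G$. There is a random function $\phi:G\to[0,1]$ with $\phi(0)=0$ and $\mathbb E\phi(\tau)\ge p$ such that, for all $j$ and all neighbors $y,y'\in G^j$,*
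$$\mathbb E_\phi\max_E\big(P_{\phi,y'}(E)-e^\varepsilon P_{\phi,y}(E)\big)\le\delta.$$

*Proof.* In the experiment, let $\hat\phi(x)$ be the fraction of partitions of weight $x$ that are released. Let $d\to\infty$ along a subsequence on which $\hat\phi$ converges in distribution to some $\phi$.

Given the multiset of pairs $(x_i,o_i)$, the first $j$ pairs are a sample without replacement. This is within total variation distance $j^2/d$ of a sample with replacement. Hence, conditional on $(x_1,\dots,x_j)=y$, the vector $(\hat\phi,o_1,\dots,o_j)$ converges to $(\phi,O)$ with $O\sim P_{\phi,y}$. The case $j=1$ gives $\phi(0)=0$ and $\mathbb E\phi(\tau)\ge p$.

Computing $\hat\phi$ without the first $j$ partitions does not change the limit. The vector is then a function of the output and the other weights, so its laws under $y$ and $y'$ are $(\varepsilon,\delta)$-close. Closeness passes to weak limits. Since $\phi$ has the same law in both limits, the claim follows by choosing $E$ separately for each $\phi$. ∎

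### 4.2 The lower bound

We will take a union bound over the constraints in Lemma 8. We therefore need a packing inequality that uses only a few distinct sizes in each bin.

**Lemma 9.** *Let $0<w<1/2$ and let $u:[w,1]\to[0,1]$ be measurable. Suppose $\sum_iu(x_i)\le1$ whenever $\sum_ix_i\le1$ and the $x_i$ take at most five distinct values. Then*
$$\int_w^{1-w}(u(x)-x)\,x^{-3/2}dx\le18w^{3/2}.$$

*Proof.* Let $H(y)=\int_w^y(u(x)-x)\,dx$. By integration by parts, it suffices to show that $H\le18w^3$ on $[w,1-w]$. Given such a $y$, put $j=\lfloor1/y\rfloor+1$ and $y'=2/j-y$. Then $y'<1/j<y\le1/(j-1)$.

Suppose $y'\ge w$. The uniform distribution on $[y',y]$ has mean $1/j$. By Proposition 2, two or three copies of it can be coupled to have constant sum. Repeating one such pair, and adding one triple if $j$ is odd, gives $j$ uniform variables with sum $1$ and at most five distinct values. Taking expectations in the hypothesis gives $H(y)\le H(y')$. We may therefore replace $y$ by $y'$. This increases $j$, so it can happen only finitely often.

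Suppose $y'<w$. Then $j\ge3$, because $y\le1-w$. Hence $y\le1/2$ and $y'\ge(j-2)y/j\ge y/3$, so $y<3w$. For $x\le1/2$, the hypothesis gives $u(x)\le1/\lfloor1/x\rfloor\le x+2x^2$. Thus $H(y)\le\int_0^{3w}2x^2dx=18w^3$. ∎

**Theorem 10.** *If $k=\infty$ or $k/L\to\infty$, then*
$$\tau^*(2,k,\infty)=\frac{2L+(\psi^{-1}(p)-\kappa+o(1))\sqrt{2L}}{\varepsilon}.$$

*Proof.* Theorem 6 gives the upper bound. For the lower bound, let $M$ have threshold $\tau\le3L/\varepsilon$. Let $G$ consist of $\lceil L^3\rceil$ equally spaced points from $0$ to $\tau$.

*(Reduction to a primitive)* Call neighbors $y,y'\in G^j$ a *simple pair* if $j\le L^2$ and $(y_i,y_i')$ takes at most five distinct values. Up to reordering, there are $L^{O(1)}$ simple pairs. By Lemma 8 and Markov's inequality, there is $\delta'=L^{O(1)}\delta$ such that, with probability at least $1-1/L$, the laws $P_{\phi,y}$ and $P_{\phi,y'}$ are $(\varepsilon,\delta')$-close for all simple pairs. Fix such a $\phi$ with $\phi(\tau)\ge p-1/L$.

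*(Small release probabilities)* Let $K$ be a large constant, and set
$$S=-\log\phi,\quad\Lambda=\log\frac1{L\delta'}=L-O(\log L),\quad\varepsilon'=\varepsilon+\frac1L,\quad\beta=\frac{\varepsilon'}{\Lambda},\quad w=\frac K\Lambda.$$
For $x\in(0,1]$, define the non-decreasing function
$$u(x)=\frac1{\varepsilon'}\max\Big\{\big[\min\{S(y),\Lambda x\}-S(y')\big]_+ : y,y'\in G,\ |y-y'|\le\sqrt x\Big\}.$$

We check the hypothesis of Lemma 9. Take sizes $x_i\ge w$ as in that lemma, and discard those with $u(x_i)=0$. Choose maximizers $(y_i,y_i')$, using the same one for equal sizes. They form a simple pair. Put $Q=\exp(-\sum_i\min\{S(y_i),\Lambda x_i\})$, so that $Q\ge\prod_i\phi(y_i)$ and $Q\ge L\delta'$. The event that all these partitions are released gives
$$\prod_i\phi(y_i')\le e^\varepsilon Q+\delta'\le e^{\varepsilon'}Q.$$
This says that $\sum_iu(x_i)\le1$. In particular, $u\le1$.

Now walk along the grid, starting from $x_0=1$ and $y_0=0$. While $x_n>w-\beta$, let $x_{n+1}=x_n-\beta u(x_n)$, and let $y_{n+1}$ be the last grid point in $[y_n,y_n+\sqrt{x_n}]$. By induction and the definition of $u$,
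$$S(y_n)\ge\Lambda x_n\ge K-2\varepsilon'.$$
For large $K$, the walk therefore never reaches $\tau$. So each step has length at least $(1-1/L)\sqrt{x_n}$, and the walk stops at some point $\bar y$.

The intervals $[x_{n+1}+\beta,x_n+\beta]$ have lengths $\beta u(x_n)$ and cover $[w,1]$. A point $x\le1$ in the $n$-th interval satisfies $x-\beta\le x_n\le x$, and hence $u(x)\ge u(x_n)$. Summing over the steps,
$$\beta\sum_n\sqrt{x_n}\ge\int_w^{1-w}\frac{\sqrt{x-\beta}}{u(x)}\,dx.$$
By the AM–GM inequality, the integrand is at least $2x^{-1/2}(1-\beta/x)-u(x)x^{-3/2}$. By Lemma 9, the integral is then at least $2-2\sqrt w-4\beta/\sqrt w-O(w)$. Therefore
$$\bar y\ge\frac{2L-2\sqrt{KL}}{\varepsilon}-4\sqrt{L/K}-O(\log L).\tag{4}$$
Moreover, $\phi(\bar y)$ has log-odds at most $-K'$, where $K'=K-2\varepsilon-1$.

*(Constant release probabilities)* Fix $0<p_1<p_2<1/2$, and suppose that $\phi(y)\le p_1$ and $\phi(y')\ge p_2$. For $l=1,2$, let $I_l=\mathrm{KL}(\mathrm{Ber}(1-p_1)\|\mathrm{Ber}(p_l))$. Take $j=\lfloor L/I_1\rfloor$ partitions, and note that $j\le k$ for large $L$.

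Consider the event that at least $(1-p_1)j$ of them are released. By the standard binomial tail estimates, its probability is $O(\delta)$ when all have weight $y$, and at least $e^{-jI_2-o(L)}$ when all have weight $y'$. A chain of at most $(1+o(1))\sqrt j\,|y-y'|+1$ simple pairs joins these two inputs. So (1) gives
$$|y-y'|\ge\frac{\sqrt{2L}}{\varepsilon}\Big(\frac{I_1-I_2}{\sqrt{2I_1}}-o(1)\Big).$$
If $p_1,p_2$ have log-odds $\lambda$ and $\lambda+\zeta$, then $(I_1-I_2)/\sqrt{2I_1}=\theta'(\lambda)\zeta+O(\zeta^2)$, uniformly on compact sets of $\lambda<0$. Exchanging the roles of released and unreleased partitions gives the same estimate for $\lambda>0$.

Apply this between the successive first crossings, after $\bar y$, of finitely many fixed levels with log-odds in $(-K',\log\frac p{1-p})$. Each crossing loses at most one grid step. Refining the levels gives Riemann sums for $\int\theta'$, so
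$$\tau-\bar y\ge\frac{\sqrt{2L}}{\varepsilon}\big(\psi^{-1}(p)+\theta(K')-o(1)\big).\tag{5}$$

Add (4) and (5), and use $\theta(K')\ge\sqrt{2K'}-\kappa$. This gives
$$\varepsilon\tau\ge2L+\big(\psi^{-1}(p)-\kappa-O(K^{-1/2})-o(1)\big)\sqrt{2L}.$$
Since $K$ is arbitrary, the theorem follows. ∎

## 5 When correlation helps

The proof of Theorem 10 uses arbitrarily large datasets. We now determine how many partitions are needed to make correlation useless at leading order. For $\gamma\in[0,1]$, define
$$C(r,k,\gamma)=\min\Big\{\int_0^1\big(a+bt+c\,\mathbf 1[t>\gamma]\big)^{-1/q}dt\ :\ a,b,c\ge0,\ ka+b+c\le1\Big\}.\tag{6}$$
When $k=\infty$, we require $a=0$ and read $ka$ as $0$. The objective is convex and lower semicontinuous, so the minimum exists.

Informally, events of probability above $\delta^\gamma$ occur many times among $\delta^{-\gamma}$ partitions, and exchangeability makes them behave independently. Rarer events can be correlated. In the packing picture, a bin may then hold only one item larger than $\gamma$, and $c$ is the extra budget given to that item.

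**Theorem 11.** *Fix $r\in(1,\infty)$ and $2\le k\le\infty$, with $r\le2$ if $k=\infty$. If $\min\{1,(\log d)/L\}\to\gamma$, then*
$$\tau^*(r,k,d)=\big(C(r,k,\gamma)+o(1)\big)\frac L\varepsilon.$$
*The best primitive has threshold $(C(r,k,1)+o(1))L/\varepsilon$.*

### 5.1 Solving the convex program

Let $k<\infty$ and $\gamma>0$, and write $h(t)=a+bt+c\,\mathbf 1[t>\gamma]$. A minimizer has $ka+b+c=1$. It also has $a>0$, since otherwise $\int h^{-1-1/q}=\infty$ and moving $h$ toward the constant $1/k$ lowers the objective.

Let $\rho$ be the multiple of $h^{-1-1/q}$ with $\int_0^1\rho=k$. The KKT conditions, which are necessary and sufficient, are
$$\int_0^1t\rho(t)\,dt\le1\ \ (\text{equality if }b>0),\qquad\int_\gamma^1\rho(t)\,dt\le1\ \ (\text{equality if }c>0).\tag{7}$$
They imply $\int h\rho=ka+b+c=1$.

**Corollary 12.** *We have $C(r,k,0)=1$. Moreover:*

1. *For $r\le2$, $C(r,\infty,\gamma)=r$ if $\gamma\ge r^{-q}$, and it is smaller otherwise. For $r=2$, the transition is at $\gamma=1/4$.*
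2. *For $k<\infty$, $C(2,k,\gamma)=2\sqrt{1-1/k}$ if $\gamma\ge\frac14+\frac1{2k}$, and it is smaller otherwise.*

*Proof.* Every feasible $h$ is at most $1$. When $\gamma=0$, taking $c=1$ attains this bound. Now let $\gamma>0$.

For the first item, put $b=1-c$. The objective is convex in $c$. At $c=0$ it has value $r$ and derivative $r-\gamma^{-1/q}$.

For the second, take $a=\frac1{k(k-1)}$, $b=\frac{k-2}{k-1}$ and $c=0$. Direct integration gives $\int h^{-1/2}=2\sqrt{1-1/k}$, $\int t\rho=1$ and $\int_{1/4+1/(2k)}^1\rho=1$. So (7) holds exactly for the stated $\gamma$. ∎

The next lemma shows that the three parameters in (6) lose nothing against arbitrary functions.

**Lemma 13.** *Let $k<\infty$ and $\gamma>0$. For a minimizer of (6), there are random variables $t_1\in[0,1]$ and $t_2,\dots,t_k\in[0,\gamma]$ whose densities sum to $\rho$ and which satisfy $\sum_it_i\le1$ almost surely.*

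*Proof.* Choose $\gamma_0$ with $\int_{\gamma_0}^1\rho=1$. By (7), $\gamma_0\le\gamma$. Since $\rho$ is non-increasing, $\int_{1/2}^1\rho\le\int_0^1t\rho\le1$, so also $\gamma_0\le1/2$. Give $t_1$ density $\rho$ on $[\gamma_0,1]$, and give every other $t_i$ density $\rho/(k-1)$ on $[0,\gamma_0]$.

If $b>0$, the means sum to $1$. The left endpoints sum to $\gamma_0$, and the longest support has length $1-\gamma_0$. So Proposition 2 gives a coupling with sum $1$.

If $b=0$, then either $c=0$ or $\gamma_0=\gamma$, so all the marginals are uniform. For $Y$ uniform on $[0,1]$, take $t_1=1-(1-\gamma_0)Y$ and $t_i=\gamma_0Y$ for $i\ge2$. Their sum is $1-(1-k\gamma_0)Y$. Its mean is at most $1$ by (7), so $k\gamma_0\le1$ and the sum is always at most $1$. ∎

### 5.2 The lower bound in Theorem 11

The case $\gamma=0$ follows from (1) applied to one partition. The case $k=\infty$ follows from finite $k$, since Fatou's lemma along a convergent sequence of minimizers gives $\liminf_{k\to\infty}C(r,k,\gamma)\ge C(r,\infty,\gamma)$.

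So let $k<\infty$ and $\gamma>0$. Decreasing $d$ if necessary, assume $d=\delta^{-\gamma+o(1)}$. Suppose that threshold $TL/\varepsilon$ is attained along a sequence $\delta\to0$. We will show that $T\ge C(r,k,\gamma)$.

Measure weights in units of $L/\varepsilon$. Run the experiment of Section 4.1 with $\lceil\sqrt L\rceil$ equally spaced weights from $0$ to $T$. Let $N_x$ be the number of released partitions of weight $x$. We write $\approx$ for equality up to a factor $e^{o(L)}$.

**Fixing the empirical release rates.** The vector $(\lfloor\log(1+N_x)\rfloor)_{x\in G}$ takes $e^{o(L)}$ values. Hence, conditional on $x_1=T$, some value $\omega$ occurs together with $o_1=1$ with probability $\approx1$. For $y\in G^j$ and $j\le k$, define
$$R=\max_{x\in G}|\log(1+N_x)-\omega_x|,\qquad\Psi=e^{-\sqrt L\,R},\qquad F(y)=\mathbb E\big[\Psi\,o_1\cdots o_j\mid(x_1,\dots,x_j)=y\big].$$
Then $F(0)=0$, $F(T)\approx1$ and $\mathbb E\Psi\approx1$.

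Omitting the first $j$ partitions from the counts changes $\Psi$ by a factor of at most $(1+j)^{\sqrt L}$. Conditioning on the other weights and applying (1) therefore gives, uniformly in $y,y'\in G^j$,
$$F(y)+\delta\le e^{L\|y-y'\|_r+o(L)}\big(F(y')+\delta\big).\tag{8}$$
Take $j=1$. By the Arzelà–Ascoli theorem, along a subsequence the function $-\log(F+\delta)/L$ converges uniformly to a $1$-Lipschitz function $s:[0,T]\to[0,1]$. It satisfies $s(0)=1$ and $s(T)=0$.

**Factorization.** Call $y\in[0,T]^k$ *admissible* if $\sum_is(y_i)<1$ and $s(y_i)<\gamma$ for all $i\ge2$. We claim that every fixed admissible $y$, rounded to the grid, satisfies
$$F(y)\approx\delta^{\sum_is(y_i)}.\tag{9}$$

To prove this, we may set $\Psi$ to zero when $R>L^{2/3}$. This changes each expectation of $\Psi$ by at most $e^{-L^{7/6}}=o(\delta)$. By exchangeability, for $j\le k$,
$$F(y_1,\dots,y_j)=\frac{|G|^j}{d(d-1)\cdots(d-j+1)}\,\mathbb E\Big[\Psi\prod_{i\le j}(N_{y_i}-m_i)\Big],\tag{10}$$
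where $m_i=\#\{l<i:y_l=y_i\}$.

For $i\ge2$, the one-coordinate case of (10) gives $\delta^{s(y_i)}\le e^{\omega_{y_i}+o(L)}/d$. Since $s(y_i)<\gamma$, this forces $\omega_{y_i}=\Omega(L)$. Hence $N_{y_i}-m_i\approx N_{y_i}\approx e^{\omega_{y_i}}$ wherever $\Psi\ne0$. Substituting into (10), and using $\mathbb E\Psi\approx1$, gives
$$F(y_i)\approx\frac{e^{\omega_{y_i}}}{d}\quad(i\ge2),\qquad F(y)\approx F(y_1)\prod_{i\ge2}\frac{e^{\omega_{y_i}}}{d}.$$
This proves (9). Together with (8), it shows that
$$\Big|\sum_is(y_i)-\sum_is(y_i')\Big|\le\|y-y'\|_r\quad\text{for admissible }y,y'.\tag{11}$$

**Packing.** Let $\xi(t)=\min\{y:s(T-y)=t\}$. This function is increasing, with $\xi'\ge1$ almost everywhere and $\int_0^1\xi'\le T$. Put $u=(\xi')^{-q}$.

Let $t_1,\dots,t_k$ be points of differentiability with $\sum_it_i<1$ and $t_2,\dots,t_k<\gamma$. Move each $t_i$ by $\zeta u(t_i)$, apply (11), and let $\zeta\to0$. This gives $\sum_iu(t_i)\le(\sum_iu(t_i))^{1/r}$, so $\sum_iu(t_i)\le1$.

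Apply this to the variables of Lemma 13, scaled by any $\beta\in(0,1)$. Taking expectations gives $\int_0^1u(\beta t)\rho(t)\,dt\le1=\int h\rho$. Since $v\mapsto v^{-1/q}$ is convex and $\rho$ is proportional to $h^{-1-1/q}$,
$$\frac T\beta\ge\int_0^1u(\beta t)^{-1/q}dt\ge\int_0^1h^{-1/q}-\frac1q\int_0^1h(t)^{-1-1/q}\big(u(\beta t)-h(t)\big)dt\ge C(r,k,\gamma).$$
Letting $\beta\to1$ proves the bound. The bound for primitives is the case $d=\infty$. ∎

### 5.3 A matching mechanism

Fix $\eta>0$. By perturbing a minimizer of (6), choose $a,c\ge0$, $b>0$, $m>1$ and $g$ such that
$$ka+bm+c<1,\qquad\int_0^mh^{-1/q}\le C(r,k,\gamma)+\eta,\qquad\text{where now }h(t)=a+bt+c\,\mathbf 1[t>g].$$
We take $g\in(\gamma,1)$ if $\gamma<1$, and $g=m$ if $\gamma=1$.

Let $\xi(t)=\eta+\int_0^th^{-1/q}$ and $T=\xi(m)+2\eta$. Let $s$ equal $0$ on $[0,\eta]$, equal $\xi^{-1}$ on $[\eta,\xi(m)]$, and equal $m$ afterwards. Then $0\le s'\le h(s)^{1/q}\le1$ almost everywhere.

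**The noise.** We first work on a finite universe of size $D$, with $D\le\delta^{-\gamma-o(1)}$ if $\gamma<1$. To avoid boundary effects, each noise coordinate lies on the circle $\mathbb R/2T\mathbb Z$. There $|z|$ denotes the distance to $0$. Define
$$f(z_i)=\min\{s(|z_i|),g\},\qquad W(z)=s\Big(\xi(g)+\big\|\big([\,|z_i|-\xi(g)]_+\big)_i\big\|_r\Big)-g,\qquad V(z)=\sum_if(z_i)+W(z).$$
Sample $Z$ from the law $P$ with density proportional to $e^{-LV}$. Put $x_i=\min\{\varepsilon X_i/L,\,T\}$, and *flag* $i$ if $|x_i+Z_i-T|\le\eta$. Then apply the gate of Lemma 5 to the flagged set.

Let $\nu$ have density proportional to $e^{-Lf}$ on the circle. Its normalizing constant is at least $2\eta$ and tends to $2\eta$.

If $g=m$, then $W=0$ and $P=\nu^{\otimes D}$. The mechanism is then a primitive, and nothing below depends on $D$. If $g<m$, then $D\cdot\nu(|z|>\xi(g))=O(D\delta^g)=o(1)$, so $W=0$ with probability $1-o(1)$ under $\nu^{\otimes D}$. In both cases,
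$$dP/d\nu^{\otimes D}\le2e^{-LW}.\tag{12}$$

**Flagging probabilities.** If $X_i\ge TL/\varepsilon$, then $i$ is flagged unless $|Z_i|>\eta$. By (12), this exception has probability $o(1)$.

If $X_i\le2$, flagging requires $|Z_i|\ge\xi(m)$. Then $f(Z_i)=g$ and $W(Z)=m-g$, so by (12) the probability is $O(\delta^m)$.

**Lemma 14.** *For some constant $\varepsilon_1<\varepsilon$, the vector $x+Z$ is $(\varepsilon_1,o(\delta))$-DP.*

*Proof.* Neighboring inputs shift $x$ by $\varepsilon v/L$, where $\|v\|_r\le1$ and $\|v\|_0\le k$. It suffices to show that the privacy loss $L(V(Z+\varepsilon v/L)-V(Z))$ exceeds $\varepsilon_1$ with probability $o(\delta)$, uniformly in $v$.

If $k<\infty$, let $H$ be the support of $v$. If $k=\infty$, let $H=\{i:|v_i|^r\ge1/L\}$, and call the rest of the support *light*. In both cases $|H|\le L$ for large $L$. We shift the coordinates in $H$ first.

*(Coordinates in $H$)* Put $V_H(z)=\sum_{i\in H}f(z_i)+W(z)$, and fix $\beta\in(1/m,1)$. Since $f$ vanishes exactly on $[-\eta,\eta]$, we have $\mathbb E_\nu e^{\beta Lf}=1+o(1)$. So by (12),
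$$P(V_H>m)\le2e^{-\beta mL}\big(\mathbb E_\nu e^{\beta Lf}\big)^{|H|}=\delta^{\beta m-o(1)}=o(\delta).$$
Outside this event, $V_H\le m+o(1)$ along the whole segment from $Z$ to $Z+\varepsilon v_H/L$, because $\|v_H\|_1\le L^{1/q}$.

At a point $y$ of the segment, let $B=\{i\in H:|y_i|>\xi(g)\}$. For almost every such $y$, the derivative of $V$ in direction $v_H$ is at most
$$\sum_{i\in H\setminus B}|v_i|\big(a+bf(y_i)\big)^{1/q}+\|v_B\|_r\big(a+bg+bW(y)+c\big)^{1/q}\le\big(ka+bV_H(y)+c\big)^{1/q}.$$
This is Hölder's inequality. When $B\ne\emptyset$, one member of $B$ accounts for the term $a+bg$. So the loss from $H$ is at most $\varepsilon(ka+bm+c)^{1/q}+o(1)$, which is bounded away from $\varepsilon$.

It remains to show that the light coordinates add at most $\zeta+o(1)$, for any fixed $\zeta>0$. Here $a=0$ and $r\le2$.

*(Light coordinates in $W$)* We may assume $g<m$. Only coordinates with $|Z_i|\ge\xi(g)-\varepsilon/L$ can affect $W$, and each has $\nu$-probability $O(\delta^g)$. For a fixed integer $n>1/(g-\gamma)$, there are at least $n$ of them with probability $O((D\delta^g)^n)=o(\delta)$. Otherwise, the light shift changes $LW$ by at most $\varepsilon(n/L)^{1/r}=o(1)$.

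*(Light coordinates in $f$)* Let $\ell_i=L(f(Z_i+\varepsilon v_i/L)-f(Z_i))$ and $\lambda=2L/\zeta$. Translation invariance gives $\mathbb E_\nu e^{-\ell_i}=1$, so
$$\mathbb E_\nu e^{\lambda\ell_i}-1=\mathbb E_\nu\big[e^{\lambda\ell_i}-1+\lambda(e^{-\ell_i}-1)\big]\le\mathbb E_\nu\big[(\lambda\ell_i)^2e^{\lambda|\ell_i|}\big].$$
Put $\vartheta_i=|v_i|L^{1/r}\le1$. Since $|f'|\le f^{1/q}$, we have $\lambda|\ell_i|=O(\vartheta_i(Lf(Z_i)+1)^{1/q})$. Also, $\ell_i=0$ when $|Z_i|\le\eta-\varepsilon/L$. As $q>1$, the last expectation is at most
$$O(\vartheta_i^2)\int_{|z|>\eta-\varepsilon/L}e^{-Lf(z)/2}dz=o(1)\,\vartheta_i^2\le o(1)\,L|v_i|^r,$$
uniformly in $i$. The last step uses $r\le2$.

Multiply over the light coordinates. By (12) and Markov's inequality, $P(\sum_i\ell_i>\zeta)\le2e^{-2L+o(L)}=o(\delta)$. ∎

By Lemmas 5 and 14, the gated mechanism is $(\varepsilon_1+1/L,o(\delta))$-DP. Its threshold is at most $TL/\varepsilon\le(C(r,k,\gamma)+4\eta)L/\varepsilon$. This settles the case $\gamma=1$ and the claim about primitives.

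**Passing to an unbounded universe.** Let $\gamma<1$, and set $D=\lceil2(d^{1/r}+4L^2)^r\rceil=\delta^{-\gamma+o(1)}$. The statistic $n(X)=\|(\min\{X_i,1\})_i\|_r$ has sensitivity $1$. Add Laplace noise of scale $L$ to it.

Output $\emptyset$ if the result exceeds $d^{1/r}+L^2$, or if more than $D$ weights exceed $1$. Otherwise, run the mechanism above on the non-zero entries of $([X_i-1]_+)_i$, padded with zeros to length $D$. By symmetry of the noise, the placement of the entries does not affect the output law.

Suppose two neighbors both have $n(\cdot)\le d^{1/r}+4L^2$. Then their shifted supports fit into $D$ coordinates together, and composition gives $(\varepsilon_1+2/L,o(\delta))$-closeness. Otherwise both have $n(\cdot)\ge d^{1/r}+3L^2$, and both output $\emptyset$ with probability at least $1-\delta^2$. So the mechanism is $(\varepsilon,\delta)$-DP for small $\delta$.

A dataset with at most $d$ partitions passes the test with probability at least $1-\delta$, so the threshold is at most $TL/\varepsilon+1$. Since $\eta$ is arbitrary, Theorem 11 follows. ∎

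## 6 Conclusion

For $\ell_2$ sensitivity with no contribution bound, the Gaussian threshold has the right leading term once there are at least $\delta^{-1/4}$ partitions. On unrestricted datasets, what remains to be gained at the median is $\kappa\approx1.102$ standard deviations, and independent decisions gain all of it. On datasets with $\delta^{-o(1)}$ partitions, independence costs a factor of two.

We leave three questions open.

- **Finite parameters.** Our threshold results are asymptotic, and we do not claim that Theorem 6 beats a tuned SNAPS at, say, $\delta=10^{-5}$. Can the packing argument give useful numerical lower bounds there?
- **The second order term for finite $d$.** Does (3) remain optimal for every $\gamma>1/4$, or does correlation affect the $\sqrt L$ term before it affects the leading one?
- **Using the weighting step.** Our lower bounds apply to mechanisms that must tolerate every change within the sensitivity bound. A particular weighting policy may produce fewer changes, and a selection rule designed for it could do better.
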